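# Minimax Rates for Envelope-based Partial Partial Least Squares with Many Well-Conditioned Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The envelope-based partial partial least squares (EPPLS) model describes regressions with both continuous and categorical predictors. Its root-$n$ theory requires a fixed number $p$ of continuous predictors. We determine the minimax rates for all $p\ge 2d$, where $d$ is a fixed bound on the envelope dimension. We assume a well-conditioned predictor covariance, bounded coefficient norms and fourth moments, and a nondegenerate categorical design, but no sparsity or eigenvalue gaps. The minimax squared error for a coefficient of a continuous predictor has order $\min\{1,n^{-1}(1+p/n)^{2d-1}\}$. For a coefficient of a categorical predictor, and for the error variance, the exponent is $2d$. One estimator attains these rates simultaneously for all $d$ up to a fixed bound. When $p=O(n)$, the components are separated and nonvanishing, and fourth powers are uniformly integrable, a debiased estimator is asymptotically normal. For continuous predictors and normal errors, its variance can be made no larger than that of least squares, up to any tolerance, when $p/n$ has a limit below one.

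**KEYWORDS:** Dimension reduction; envelope model; high-dimensional regression; minimax rate; partial least squares

## 1 | INTRODUCTION

Biomarker studies often record more continuous measurements than they have patients, along with a few categorical variables such as sex or disease status. Partial least squares (PLS) is a standard tool for such data, and the scientific questions usually concern individual coefficients. It is therefore useful to know how accurately a coefficient can be estimated under the model behind PLS.

Cook et al. (2013)[1] identified that model as the predictor envelope model. Park et al. (2022)[2] conditioned on the categorical predictors and obtained the envelope-based partial PLS (EPPLS) model. Their main result gives root-$n$ consistency, asymptotic normality and an efficiency comparison with ordinary least squares (OLS) in fixed dimension. They leave the high-dimensional case open.

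Several results are available in high dimensions. Chun and Keleş (2010)[3] showed that PLS can be inconsistent unless $p/n\to0$. Cook and Forzani (2019)[4] obtained prediction rates, which are best in abundant regressions, and Zhu and Su (2020)[5] used sparsity. Basa et al. (2024)[6] and Lin et al. (2026)[7] derived normal limits for one component. Without an envelope structure, Kong and Valiant (2018)[8] and Chen et al. (2024)[9] estimated scalar functionals by polynomial approximation. The closest result to ours is that of Lu (2026)[10]. In the unrestricted well-conditioned model with $p/n$ tending to a constant above one, the minimax squared error for a coefficient has order $n^{-\alpha}$ with $\alpha<1$.

This article gives the exact rates under the EPPLS model, for a fixed bound $d$ on the envelope dimension and under the boundedness and design conditions of Section 3.1. Each additional component multiplies the minimax squared error by a factor of order $(1+p/n)^2$, until the error is of constant order. A coefficient of a continuous predictor can thus be estimated uniformly consistently if and only if $p=o(n^{1+1/(2d-1)})$. For a categorical predictor the condition is $p=o(n^{1+1/(2d)})$. The main step is a lower bound that matches the upper bound for every $d$, with no logarithmic gap.

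Section 2 reviews the model. Section 3 gives the rates and the adaptation to $d$. Section 4 treats asymptotic normality and efficiency under further conditions, and Section 5 discusses limitations. All proofs are in the Supporting Information.

## 2 | REVIEW OF THE EPPLS MODEL AND ITS ASYMPTOTIC THEORY

Let $Y\in\mathbb R^r$ be the response, $X_1\in\mathbb R^p$ the continuous predictors and $X_2\in\mathbb R^{p_2}$ the categorical predictors. The model is

$$
\begin{aligned}
Y&=\mu_Y+\beta_1^T(X_1-\mu_1)+\beta_2^T(X_2-\mu_2)+\epsilon,\\
X_1&=\mu_1+\gamma^T(X_2-\mu_2)+e,\\
\beta_1&=\Gamma\eta,\qquad \Sigma=\operatorname{cov}(e)=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T .
\end{aligned}\tag{1}
$$

The errors $e$ and $\epsilon$ are independent and centered, and $\operatorname{cov}(\epsilon)=\Sigma_{Y|X}$. The matrix $(\Gamma,\Gamma_0)$ is orthogonal. The columns of $\Gamma$ span the envelope, which is the smallest $\Sigma$-invariant subspace containing the columns of $\beta_1$. We treat $X_2$ as fixed, and the $n$ error pairs as independent and identically distributed.

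Proposition 1 of Park et al.[2] concerns the likelihood-based estimator for fixed $p$ and finite fourth moments. Their Proposition 2 gives the asymptotic covariance for $\beta_1$ under normality. For $r=1$ and $\sigma^2=\Sigma_{Y|X}$ it is

$$
V_1=\sigma^2\Gamma\Omega^{-1}\Gamma^T+(\eta^T\otimes\Gamma_0)\{\sigma^{-2}\eta\eta^T\otimes\Omega_0+\Omega\otimes\Omega_0^{-1}+\Omega^{-1}\otimes\Omega_0-2I\}^{-1}(\eta\otimes\Gamma_0^T).\tag{2}
$$

The likelihood objective involves the inverse of a sample covariance matrix, which does not exist when $p>n$. We therefore use different estimators.

## 3 | EPPLS WITH MANY PREDICTORS

### 3.1 | Formulation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Fix $M\ge5$ and an integer $\bar d$. For $1\le d\le\bar d$, let $\mathcal P_d$ consist of the models (1) in which

- the envelope has dimension at most $d$;
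- the eigenvalues of $\Sigma$ lie in $[1/M,M]$, and $\|\beta_1\|,\|\gamma\|\le M$;
- $E\{(e^T,\epsilon^T)u\}^4\le M$ for all unit vectors $u$.

The sample is divided into a fixed number $K$ of folds of size $m=n/K$. We use the following design condition.

**(C1)** We have $m\ge2(p_2+1)$ and $\|X_{2i}\|\le M$ for all $i$. In each fold, the sample covariance of $X_2$, with divisor $m$, has smallest eigenvalue at least $1/M$.

For given unit vectors $g$ and $b$ of the appropriate sizes, the targets are

$$\theta_1=g^T\beta_1b,\qquad\theta_2=g^T\beta_2b,\qquad\theta_3=b^T\Sigma_{Y|X}b .$$

Put $\beta=\beta_1b$, $\sigma^2=\theta_3$ and $\xi=\beta^Te+b^T\epsilon$. Each target has the form $\theta=y+a^T\beta$, with $y$ and $a$ given in Table 1.

### 3.2 | Estimation

Within fold $l$, regress $X_1$ and $b^TY$ on an intercept and $X_2$. Denote the slopes by $\hat\gamma_l$ and $\hat\beta_l^*$. Denote the residual covariance matrix, with divisor $m'=m-p_2-1$, by

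$$\hat\Psi_l=\begin{pmatrix}S_l&s_l\\ s_l^T&s_{YY,l}\end{pmatrix}.$$

It is unbiased for the covariance matrix $\Psi$ of $(e^T,\xi)^T$, so $ES_l=\Sigma$ and $Es_l=\Sigma\beta$.

**TABLE 1** The representation $\theta=y+a^T\beta$, unbiased estimators from fold $l$, and the index $\iota$.

| Target | $y$ | $a$ | $\hat y_l$ | $\hat a_l$ | $\iota$ |
|---|---|---|---|---|---|
| $\theta_1$ | $0$ | $g$ | $0$ | $g$ | 0 |
| $\theta_2$ | $g^T(\beta_2+\gamma\beta_1)b$ | $-\gamma^Tg$ | $g^T\hat\beta_l^*$ | $-\hat\gamma_l^Tg$ | 1 |
| $\theta_3$ | $\operatorname{var}(\xi)$ | $-\Sigma\beta$ | $s_{YY,l}$ | $-s_l$ | 1 |

Let $\bar y$ be the mean of the $\hat y_l$, and set

$$\kappa=(1+p/n)^{1/2},\qquad\tau_k=n^{-1/2}\kappa^{k-1+\iota},\qquad\rho_d=\min(1,\tau_{2d}).$$

For $k\ge1$ and distinct folds $l_0,\dots,l_k$, the product

$$\hat a_{l_0}^TS_{l_1}\cdots S_{l_{k-1}}s_{l_k}\tag{3}$$

is unbiased for $c_k=a^T\Sigma^k\beta$. This is a version, across folds, of the moment estimators of Kong and Valiant[8] and Chen et al.[9]

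Suppose that $K\ge(2\bar d+1)^2$, and form $2\bar d+1$ disjoint groups of $2\bar d+1$ folds. For $k\le2\bar d$, compute one product (3) in each group. Let $\tilde c_k$ be their median, as in median-of-means estimation.

Under $\mathcal P_d$, diagonalizing $\Omega$ gives

$$c_k=\sum_{i=1}^dw_i\lambda_i^k,\qquad a^T\beta=\sum_{i=1}^dw_i,\qquad\sum_{i=1}^d|w_i|\le\|a\|\|\beta\|\le M^3,\tag{4}$$

with $\lambda_i\in[1/M,M]$. For $1\le j\le\bar d$ we therefore solve

$$\Delta_j=\min\Big\{\max_{1\le k\le2\bar d}\tau_k^{-1}\Big|\sum_{i=1}^jw_i\lambda_i^k-\tilde c_k\Big|:\ \lambda\in[1/M,M]^j,\ \sum_{i=1}^j|w_i|\le M^3\Big\}.$$

For a measurable minimizer $(\hat\lambda,\hat w)$, the estimator is $\tilde\theta_j=\bar y+\sum_i\hat w_i$. This step, and the polynomial argument used to analyze it, adapt the denoised method of moments of Wu and Yang (2020)[11] to signed weights.

### 3.3 | Theoretical Properties

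Proposition 1 is the main result.

**Proposition 1.** *Assume (C1) with $K\ge(2\bar d+1)^2$, and let $1\le d\le\bar d$ and $p\ge2d$. There is a constant $C$, depending only on $\bar d,M,K,p_2$, such that for each of the three targets*

$$C^{-1}\rho_d^2\le\inf_{\hat\theta}\sup_{\mathcal P_d}E(\hat\theta-\theta)^2\le\sup_{\mathcal P_d}E(\tilde\theta_d-\theta)^2\le C\rho_d^2 .$$

*The infimum is over all estimators, and*

$$\rho_d^2=\begin{cases}\min\{1,\ n^{-1}(1+p/n)^{2d-1}\}&\text{for }\theta_1,\\ \min\{1,\ n^{-1}(1+p/n)^{2d}\}&\text{for }\theta_2\text{ and }\theta_3.\end{cases}$$

*Moreover, every estimator has error at least $\rho_d/C$, with probability at least $1/4$, under some member of $\mathcal P_d$ with normal errors.*

The root-$n$ rate of Park et al.[2] is thus attainable over $\mathcal P_d$ exactly when $p=O(n)$. This includes $p>n$, where the unrestricted model does not permit it[10]. Uniform consistency extends further, to $p=o(n^{1+1/(2d-1)})$ for $\theta_1$ and to $p=o(n^{1+1/(2d)})$ for $\theta_2$ and $\theta_3$. With one component, for example, the two thresholds are $n^2$ and $n^{3/2}$.

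The lower bound does not come from weak or nearly tied components. The models used to prove it satisfy condition (C3) below, and the eigenvalues of their covariance matrices $\Sigma$ lie in $[0.8,1.2]$.

### 3.4 | Order determination

When $p\gg n$, the rate $\rho_{\bar d}$ can be much slower than $\rho_d$. Let $\hat d$ be the smallest $j\le\bar d$ with $\Delta_j\le\kappa$, and let $\hat d=\bar d$ if there is none.

**Proposition 2.** *Under (C1) with $K\ge(2\bar d+1)^2$, and with $C$ depending only on $\bar d,M,K,p_2$,*

$$\sup_{\mathcal P_d}E(\tilde\theta_{\hat d}-\theta)^2\le C\rho_d^2\qquad\text{for all }d=1,\dots,\bar d .$$

Adaptation costs only a constant factor. We do not claim that $\hat d$ recovers the envelope dimension, and the proof does not need it to.

## 4 | DEBIASED PARTIAL PLS ALGORITHM

To obtain a limiting distribution, consider a sequence of models in $\mathcal P_{\bar d}$ with $n\to\infty$ and two further properties.

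**(C2)** We have $p=O(n)$, and the variables $\{(e^T,\epsilon^T)u\}^4$ are uniformly integrable over $n$ and unit vectors $u$.

**(C3)** For a fixed, unknown $q\in\{1,\dots,\bar d\}$, we have $\beta=\sum_{j=1}^q\eta_j\Gamma_j$, where the $\Gamma_j$ are orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda_j$. The numbers $|\eta_j|$ and $|\lambda_j-\lambda_{j'}|$, $j\ne j'$, are bounded away from zero.

Both conditions hold for any fixed distribution in $\mathcal P_{\bar d}$ with $\beta\ne0$.

The polynomial $\pi(x)=\prod_{j\le q}(1-x/\lambda_j)$ satisfies $\pi(\Sigma)\beta=0$. This identity expresses the termination of population PLS after $q$ steps[12]. We estimate $\pi$ and then square it, so that its error enters only at second order, as with orthogonal scores[13].

Fix an integer $T\ge0$, put $J=2\bar d+T$, and take $K\ge2J$. Let $\operatorname{Ave}$ denote the average over all ordered tuples of distinct folds.

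1. For $k\le J$, let $\hat c_k$ be the $\operatorname{Ave}$ of (3). For $2\le k\le2\bar d+1$, let $\hat\nu_k=\operatorname{Ave}\,s_{l_1}^TS_{l_2}\cdots S_{l_{k-1}}s_{l_k}$.
2. Put $\hat H_j=(\hat\nu_{i+i'+1})_{i,i'=1}^j$. Let $\hat q$ be the largest $j\le\bar d$ with $\det\hat H_j>n^{-1/4}$. Set
$$\hat\pi(x)=1-(x,\dots,x^{\hat q})\hat H_{\hat q}^{-1}(\hat\nu_2,\dots,\hat\nu_{\hat q+1})^T,$$
or $\hat\pi=1$ if there is no such $j$.
3. For a polynomial $h$ of degree at most $T$ with $h(0)=1$, write $\hat\pi^2h=1+\sum_{k=1}^J\hat R_kx^k$. Return $\hat\theta(h)=\bar y-\sum_k\hat R_k\hat c_k$.

Write $R=\pi^2h=1+\sum_kR_kx^k$ and $v_n(h)=n\operatorname{var}(\bar y-\sum_kR_k\hat c_k)$.

**Proposition 3.** *Assume (C1)–(C3), and let $h=h_n$ be deterministic with bounded coefficients. For each of the three targets, $v_n(h)=O(1)$ and*

$$E\exp[it\sqrt n\{\hat\theta(h)-\theta\}]-\exp\{-t^2v_n(h)/2\}\to0\qquad(t\in\mathbb R).$$

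*In particular, $\sqrt n\{\hat\theta(h)-\theta\}\xrightarrow{d}N(0,v)$ if $v_n(h)\to v$.*

The polynomial $h$ can be chosen to reduce the variance. For $\theta_1$ and normal errors, Section E constructs a consistent, positive semidefinite estimator $\hat W$ of $W=n\operatorname{cov}(\hat c_1,\dots,\hat c_J)$. Put $\hat v(h)=\sum_{k,k'}\hat R_k\hat W_{kk'}\hat R_{k'}$. For fixed $\alpha>0$, let $\hat h$ minimize $\hat v(h)+\alpha\|h\|^2$, where $\|h\|$ is the norm of the coefficient vector. Let $h_n^\circ$ minimize $v_n(h)+\alpha\|h\|^2$.

**Proposition 4.** *Let the target be $\theta_1$. Assume (C1) for the $K$ in use, (C2), (C3), normal errors, and $\liminf\sigma^2>0$.*

*(a) We have $\hat v(\hat h)-v_n(h_n^\circ)\to0$ in probability, and $\sqrt n\{\hat\theta(\hat h)-\theta_1\}/\hat v(\hat h)^{1/2}\xrightarrow{d}N(0,1)$.*

*(b) If $p/n\to\phi<1$, then for each $\varepsilon>0$ there are $T,K,\alpha$ such that, for large $n$,*
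$$v_n(h_n^\circ)\le\frac{\sigma^2g^T\Sigma^{-1}g}{1-\phi}+\varepsilon .$$

*(c) If $p/n\to0$ and $r=1$, then for each $\varepsilon>0$ there are $T,K,\alpha$ such that $v_n(h_n^\circ)\le g^TV_1g+\varepsilon$ for large $n$.*

The OLS estimator has variance $\sigma^2g^T\Sigma^{-1}g/(n-p-p_2-2)$, so (b) is a comparison with OLS. Part (c) reaches the fixed-dimensional envelope variance (2), up to $\varepsilon$.

## 5 | DISCUSSION

For well-conditioned predictors, the envelope dimension determines how many predictors can be handled. The estimators require no sparsity and never invert a $p\times p$ matrix.

The results have limits. The bound $\bar d$ is fixed, and the estimator of Section 3 uses $M$. Bounded eigenvalues exclude the abundant regressions of Cook and Forzani[4]. The efficiency comparison covers only $\theta_1$ under normality, and we have not shown that its variance is the smallest possible when $p/n$ has a positive limit. Finite-sample performance has not been studied numerically.

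## SUPPORTING INFORMATION

The constant $C$ may change between lines and never depends on $n$ or $p$. Symbols introduced within a proof are local to it.

### A | Moment bounds

**Lemma 1.** *Let $D_1,\dots,D_j$ be independent random $N\times N$ matrices with $E(u^TD_iv)^2\le b_i\|u\|^2\|v\|^2$ for all $u,v$. For deterministic matrices $A_i$,*

$$E(u^TD_1A_1D_2\cdots A_{j-1}D_jv)^2\le N^{j-1}\|u\|^2\|v\|^2\prod_ib_i\prod_i\|A_i\|^2 .$$

*Proof.* Apply the assumption to $D_1$, conditionally on the other matrices. Then apply $E\|D_ix\|^2\le Nb_i\|x\|^2$ for $i=2,\dots,j$. ∎

For $\theta_2$ and observation $i$ in fold $l$, put $z_i=g^T\hat\Sigma_{2,l}^{-1}(X_{2i}-\bar X_{2,l})$, where $\bar X_{2,l}$ and $\hat\Sigma_{2,l}$ are the mean and covariance of $X_2$ in the fold. Then $|z_i|\le2M^2$, and

$$\hat y_l-y=m^{-1}\sum_iz_i\xi_i,\qquad\hat a_l-a=-m^{-1}\sum_iz_ie_i .$$

For the other targets put $z_i=0$. Let $Z_i=(z_i,e_i^T,\xi_i)^T$ and $D_l^0=m^{-1}\sum_i(Z_iZ_i^T-EZ_iZ_i^T)$, with the sum over fold $l$. Define $D_l$ by replacing the $(e,\xi)$ block of $D_l^0$ with $\hat\Psi_l-\Psi$. For unit vectors $u,v$,

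$$E(u^TD_lv)^2\le C/n,\qquad E\{u^T(D_l-D_l^0)v\}^2\le C/n^2 .\tag{5}$$

To see this, write $\hat\Psi_l=\sum_{i,i'}H_{ii'}(e_i^T,\xi_i)^T(e_{i'}^T,\xi_{i'})$, where $m'H$ is the residual projection of the fold. For any symmetric $H$, the centered terms belonging to different unordered pairs $\{i,i'\}$ are uncorrelated. A unit bilinear form of the sum therefore has variance at most $C\|H\|_F^2$. Now use $\operatorname{tr}H=1$, $\|H\|_F^2=1/m'$ and $\|H-I/m\|_F^2=1/m'-1/m$. The remaining blocks are averages of independent terms.

A *chain of length $j$* is a variable

$$u^TD_{l_1}A_1D_{l_2}\cdots A_{j-1}D_{l_j}v$$

with distinct folds and deterministic $u,v,A_i$ of bounded norm. Chains using different sets of folds are uncorrelated. By Lemma 1 and (5), a chain of length $j$ has second moment at most

$$Cn^{-1}\{(p+2)/n\}^{j-1}.\tag{6}$$

The error of each factor in (3) is zero or, up to sign, a block of $D_l$. Hence (3) minus $c_k$ is a sum of at most $2^{k+1}$ chains of length at most $k+\iota$. Its second moment is at most $C\tau_k^2$. Also $E(\bar y-y)^2\le C/n$.

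### B | Proof of the upper bound in Proposition 1 and of Proposition 2

Let $U=\max_{k\le2\bar d}|\tilde c_k-c_k|/\tau_k$. If a median errs by more than $x\tau_k$, then so do at least $\bar d+1$ independent products. Chebyshev's inequality gives $P(U>x)\le Cx^{-2\bar d-2}$, and so $E(1+U)^{2\bar d}\le C$. By (4), $\Delta_j\le U$ for $j\ge d$.

For the fit with $j$ components, write

$$\prod_{i\le d}(1-x/\lambda_i)\prod_{i\le j}(1-x/\hat\lambda_i)=1+\sum_{k=1}^{j+d}b_kx^k,\qquad\sum_k|b_k|\le(1+M)^{2\bar d}.$$

This polynomial vanishes at every $\lambda_i$ and $\hat\lambda_i$. Therefore

$$\sum_i\hat w_i-\sum_iw_i=-\sum_{k=1}^{j+d}b_k\Big(\sum_i\hat w_i\hat\lambda_i^k-c_k\Big).$$

Since $\tau_k$ increases with $k$,

$$|\tilde\theta_j-\theta|\le|\bar y-y|+\min\{2M^3,\ C(\Delta_j+U)\kappa^{j-d}\tau_{2d}\}.\tag{7}$$

Taking $j=d$ proves the upper bound in Proposition 1.

Now take $j=\hat d$ and consider the factor $(\Delta_j+U)\kappa^{j-d}$.

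- If $\hat d<d$, then $\Delta_j\le\kappa$, so the factor is at most $1+U$.
- If $\hat d=d$, it is at most $2U$.
- If $\hat d>d$, then $\kappa<\Delta_d\le U$, so it is at most $2U^{\bar d-d+1}$.

In all cases (7) gives $|\tilde\theta_{\hat d}-\theta|\le|\bar y-y|+C(1+U)^{\bar d}\rho_d$. Squaring and taking expectations proves Proposition 2. ∎

### C | Proof of the lower bound in Proposition 1

We use Le Cam's method with two mixtures[14]. Their correlation graphs differ in the sign of one edge, and most variables are placed along unknown directions in the predictor space. Lemma 2 shows that each such variable makes the sign harder to detect.

Write $\mathrm{TV}$ for total variation distance. If $A$ and $A'$ have eigenvalues in a fixed compact subset of $(0,\infty)$, the normal Kullback–Leibler formula and Pinsker's inequality give

$$\mathrm{TV}\{N(0,A),N(0,A')\}\le C\min(\|A-A'\|_F,\|A^{-1}-A'^{-1}\|_F).\tag{8}$$

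**Lemma 2.** *Let $\Phi_+$ and $\Phi_-$ be correlation matrices with $\|\Phi_\pm-I\|\le1/2$, indexed by two visible and $L$ hidden vertices. Join two vertices when their correlation is nonzero. Suppose that the matrices agree except on one marked edge, where the entries are $\pm\delta$, and that*

*(i) the hidden vertices form a path;*

*(ii) every walk with visible endpoints and hidden interior that crosses the marked edge an odd number of times visits all hidden vertices.*

*For unit vectors $u_1,\dots,u_L\in\mathbb R^k$, let $P_{\pm,u}$ be the following law of $V\in\mathbb R^{n\times2}$ and $B_1,\dots,B_L\in\mathbb R^{n\times k}$. The rows of $Z(u)=(V,B_1u_1,\dots,B_Lu_L)$ are independent $N(0,\Phi_\pm)$. The coordinates of the rows of $B_j$ orthogonal to $u_j$ are standard normal and independent of everything else.*

*Let $P_\pm$ be the mixture over independent uniform $u_j$. There is $c_L>0$, depending only on $L$, such that $\mathrm{TV}(P_+,P_-)\le1/10$ whenever*

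$$\delta\le c_Ln^{-1/2}(1+k/n)^{L/2}.$$

*Proof.* Constants in this proof depend only on $L$. Convexity and (8) give $\mathrm{TV}(P_+,P_-)\le C\sqrt n\,\delta$. This settles $k\le k_0n$ for any fixed $k_0$, so assume that $k/n$ exceeds a large constant.

Let $P_0$ make all data entries independent standard normal. For arbitrary vectors $u_j$, define

$$\ell_\pm(u)=(\det\Phi_\pm)^{-n/2}\exp[-\tfrac12\operatorname{tr}\{(\Phi_\pm^{-1}-I)Z(u)^TZ(u)\}].$$

For unit vectors this is $dP_{\pm,u}/dP_0$. Let $\Pi$ make the $u_j$ independent $N(0,I/k)$. Define the positive measure $dQ_\pm=\ell_\pm\,d\Pi\,dP_0$ on the vectors and the data. It need not have mass one. We drop the sign when it is irrelevant.

*Step 1: comparing $Q$ with $P$.* Let $\Lambda=\operatorname{diag}(0,0,\|u_1\|^2-1,\dots,\|u_L\|^2-1)$ and $\mathcal G=\{\|\Lambda\|\le1/4\}$. On $\mathcal G$, the matrix

$$\Theta=I+(I+\Lambda)^{1/2}(\Phi^{-1}-I)(I+\Lambda)^{1/2}$$

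has eigenvalues in $[7/12,9/4]$, and $\|\Theta-\Phi^{-1}\|_F\le C\|\Lambda\|_F$.

For $u\in\mathcal G$, the measure $\ell(u)\,dP_0$ is $w(u)$ times a probability law. That law is the one in the lemma for the directions $u_j/\|u_j\|$, with precision matrix $\Theta$ in place of $\Phi^{-1}$. The factor is

$$w(u)=(\det\Phi\det\Theta)^{-n/2}=\det\{I+\Lambda(I-\Phi)\}^{-n/2}.$$

Because $\Phi$ has unit diagonal, $\operatorname{tr}\{\Lambda(I-\Phi)\}=0$. The series for the log determinant then gives $|\log w(u)|\le n\|\Lambda\|_F^2$.

The chi-square tail bound gives $\Pi(\mathcal G,\|\Lambda\|_F^2>x)\le2Le^{-kx/(8L)}$. Integrating it yields $\int_{\mathcal G}|w-1|\,d\Pi\le Cn/k$. Also $\int\|\Lambda\|_F^2\,d\Pi=2L/k$, so $\Pi(\mathcal G^c)\le C/k$. The directions $u_j/\|u_j\|$ are uniform. By (8), with $\|\cdot\|_1$ denoting the $L^1$ distance between measures,

$$\|\text{data marginal of }1_{\mathcal G}Q_\pm-P_\pm\|_1\le C\sqrt{n/k}.\tag{9}$$

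*Step 2: conditioning on the blocks.* Put $W_j=B_jB_j^T/k$. Under $P_\pm$, each $B_j$ separately has independent standard normal entries. Its singular values lie within $\sqrt n+x$ of $\sqrt k$, except with probability at most $2e^{-x^2/2}$ (Davidson and Szarek[15], Theorem II.13). Hence, for $\varepsilon=C_1\sqrt{n/k}$ with $C_1$ large, the event

$$\mathcal B=\{\max_j\|W_j-I\|\le\varepsilon\}$$

has $P_\pm$-probability at least $0.99$. We may assume that $\varepsilon\le1/8$.

Fix blocks in $\mathcal B$. Under $\Pi\otimes P_0$, the conditional law of $\operatorname{vec}Z(u)$ is $N(0,\mathbf W)$, where $\mathbf W=\operatorname{diag}(I_n,I_n,W_1,\dots,W_L)$. Put $\mathbf E=\mathbf W^{-1}-I$ and $\mathbf\Phi=\Phi\otimes I_n$, so that $\|\mathbf E\|\le2\varepsilon$. Multiplying by $\ell$ gives the centered normal law with precision $\mathbf\Phi^{-1}+\mathbf E$, times the mass

$$\det(\mathbf W)^{-1/2}\det(I+\mathbf\Phi\mathbf E)^{-1/2}.\tag{10}$$

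This precision matrix has eigenvalues in $[5/12,9/4]$.

The visible blocks of $\mathbf E$ vanish, so (10) involves only the hidden submatrix of $\Phi$. By (i), the hidden submatrices of $\Phi_+$ and $\Phi_-$ are conjugate by a diagonal sign matrix. Its Kronecker product with $I_n$ commutes with the hidden part of $\mathbf E$. Thus (10) is the same for both signs, and $Q_+$ and $Q_-$ have the same finite block marginal on $\mathcal B$.

Let $u_j^\perp$ be the component of $u_j$ orthogonal to the rows of $B_j$. Then

$$\|u_j\|^2=\|u_j^\perp\|^2+k^{-1}(B_ju_j)^TW_j^{-1}(B_ju_j).$$

Since $\ell$ does not involve $u_j^\perp$, the first term is conditionally $\chi^2_{k-n}/k$ under the normalized measure $Q$. The second term has conditional mean at most $Cn/k$. Markov's inequality gives $Q(\mathcal B\setminus\mathcal G)\le C\sqrt{n/k}\,Q(\mathcal B)$. By (9), $Q(\mathcal G)\le1+C\sqrt{n/k}$. For large $k/n$ it follows that

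$$Q(\mathcal B)\le2,\qquad Q(\mathcal B\setminus\mathcal G)\le C\sqrt{n/k}.\tag{11}$$

*Step 3: comparing the signs.* The conditional covariance of $\operatorname{vec}V$ is the visible submatrix of

$$(\mathbf\Phi^{-1}+\mathbf E)^{-1}=\sum_{j\ge0}(-1)^j\mathbf\Phi(\mathbf E\mathbf\Phi)^j .$$

For visible $v,v'$, the $(v,v')$ block of $\mathbf\Phi(\mathbf E\mathbf\Phi)^j$ is

$$\sum_{i_1,\dots,i_j\text{ hidden}}\Phi_{vi_1}\Phi_{i_1i_2}\cdots\Phi_{i_jv'}\,(W_{i_1}^{-1}-I)\cdots(W_{i_j}^{-1}-I).$$

By (ii), this block does not depend on the sign when $j<L$. For $j\ge L$, the two versions of $\mathbf\Phi(\mathbf E\mathbf\Phi)^j$ differ in norm by at most $2\delta(j+1)(3\varepsilon)^j$. The two conditional covariances therefore differ by at most $C\delta\varepsilon^L$ in spectral norm. They have order $2n$, so (8) bounds the conditional total variation distance by $C\sqrt n\,\delta\varepsilon^L$.

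Integrate this bound against the common block marginal on $\mathcal B$. Together with (9) and (11), this gives

$$\mathrm{TV}(P_+,P_-)\le0.01+C\sqrt{n/k}+C\sqrt n\,\delta\,(n/k)^{L/2}.$$

Choose $k_0$ large and then $c_L$ small. ∎

*Construction of the models.* Let $G$ be the $d\times d$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $0.1$. Write $\mathbf i_j$ for the $j$th coordinate vector, and let $0<\delta\le0.1$. Take jointly normal, centered $F,F'\in\mathbb R^d$ and $\xi\in\mathbb R$ with $\operatorname{var}(\xi)=1$ and

$$\operatorname{cov}(F)=\operatorname{cov}(F')=G,\qquad\operatorname{cov}(F,F')=\pm\delta\,\mathbf i_d\mathbf i_d^T,\qquad\operatorname{cov}(F,\xi)=\operatorname{cov}(F',\xi)=0.1\,\mathbf i_1 .$$

The subspace $\{(x,x):x\in\mathbb R^d\}$ is invariant under the covariance matrix of $(F,F')$, which acts on it as $G_\pm=G\pm\delta\mathbf i_d\mathbf i_d^T$. The coefficient of $\xi$ on $(F,F')$ is $0.1(G_\pm^{-1}\mathbf i_1,G_\pm^{-1}\mathbf i_1)$, and it lies in this subspace.

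A symmetric tridiagonal matrix with nonzero adjacent entries has simple eigenvalues, and its eigenvectors have nonzero first entries. The envelope thus has dimension exactly $d$. Compactness in $\delta\in[0,0.1]$ gives the bounds in (C3).

Put $\psi_\pm=(G_\pm^{-1})_{11}$. The coefficient of $F_1$ is $0.1\psi_\pm$, and the error variance is $1-0.02\psi_\pm$. Since $|(G^{-1})_{1d}|=0.1^{d-1}/\det G$, the Sherman–Morrison formula gives

$$\psi_--\psi_+=\frac{2\delta\,(G^{-1})_{1d}^2}{1-\delta^2(G^{-1})_{dd}^2}\ge\delta/C .\tag{12}$$

Let $k=\lfloor p/(2d)\rfloor$, $L=2d-1+\iota$ and $\delta=\min\{0.1,\,c_Ln^{-1/2}(1+k/n)^{L/2}\}$. Then $\delta\ge\rho_d/C$. Set $b^TY=\xi$. The remaining coordinates of $Y$, and any unused coordinates of $X_1$, are independent standard normal noise.

*The target $\theta_1$.* Declare $\xi$ and $F_1$ visible and the other $2d-1$ variables hidden. The graph consists of the path

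$$\xi,\ F_1',\dots,F_d',\ F_d,\dots,F_1$$

and the edge $\xi F_1$. The marked edge is $F_d'F_d$. A walk as in (ii) must run from one end of this path to the other, so Lemma 2 applies.

Let $g^TX_1=F_1$, place the blocks of Lemma 2 in $g^\perp$, and take $\gamma=0$ and $\beta_2=0$. For every $u$, the matrix $\Sigma$ is orthogonally similar to $G_+\oplus G_-\oplus I$. Its eigenvalues lie in $[0.8,1.2]$, and the model belongs to $\mathcal P_d$. We have $\theta_1=0.1\psi_\pm$, and the two mixtures are within $1/10$ in total variation.

*The targets $\theta_2$ and $\theta_3$.* Add an independent standard normal variable $x$, and replace $F_1$ by $\tilde F_1=(F_1+0.1x)/\sqrt{1.01}$. Declare $\xi$ and $x$ visible. The $2d$ hidden variables form a path containing the marked edge, and the visible variables are attached only to its ends. Each row of $\Phi_\pm-I$ has at most three nonzero entries, each at most $0.1$ in size, and the marked entry is at most $\delta$ in size. Lemma 2 again applies.

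Multiply the block containing $\tilde F_1$ by $\sqrt{1.01}$ and use the blocks as coordinates of $X_1$. Then $X_1=0.1\,x\,u_*+e$, where $u_*$ is the unit direction carrying $F_1$, and $(e,\xi)$ is independent of $x$. The eigenvalues of $\Sigma$ still lie in $[0.8,1.2]$.

It remains to replace the random column $\mathbf x\in\mathbb R^n$ by the fixed design. This column is $N(0,I_n)$ and independent of $u$ under both signs. The total variation distance given $\mathbf x$ thus has mean at most $1/10$, and exceeds $1/2$ with probability at most $1/5$. Chebyshev's inequality gives $P(n/4\le\|\mathbf x\|^2\le4n)>1/5$. Fix a value of $\mathbf x$ in this range at which the conditional distance is at most $1/2$.

Let $\mathbf w$ have entries $g^T(X_{2i}-\bar X_2)$. By (C1), $n/M\le\|\mathbf w\|^2\le nM^2$. An orthogonal transformation of the $n$ rows maps $\mathbf x$ to $t\mathbf w$, where $1/(2M)\le t\le2\sqrt M$, and preserves the law of the errors. The resulting models have the given design, with

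$$\gamma=0.1\,t\,gu_*^T,\qquad\beta_2=-\gamma\beta_1 .$$

They belong to $\mathcal P_d$, and they have $\theta_2=-0.01\,t\psi_\pm$ and $\theta_3=1-0.02\psi_\pm$.

*Conclusion.* For each target, we have two mixtures within $1/2$ in total variation. The target is constant under each, and by (12) its two values differ by at least $\rho_d/C$. Any test between the mixtures has error probabilities summing to at least $1/2$. Every estimator therefore errs by at least half this difference, with probability at least $1/4$, under some model in one of the mixtures. This proves both lower bounds. ∎

### D | Proof of Proposition 3

The next lemma uses the usual martingale approach to multilinear forms[16].

**Lemma 3.** *Assume (C1) and (C2). If $T_n$ is a sum of a bounded number of chains, then $Ee^{it\sqrt nT_n}-e^{-t^2nET_n^2/2}\to0$ for each real $t$.*

*Proof.* *Truncation.* Let $Z_i'=Z_i1\{\|Z_i\|^2\le n\log n\}$ and $\Xi_i=Z_i'Z_i'^T-EZ_i'Z_i'^T$. The discarded event has probability $O(1/\log n)$. By uniform integrability and (5), unit bilinear forms of $D_l-m^{-1}\sum_i\Xi_i$ have second moment $o(1/n)$, uniformly. Replacing one factor at a time and applying Lemma 1 changes $\sqrt nT_n$ by $o(1)$ in $L^2$. We may thus assume that $D_l=m^{-1}\sum_i\Xi_i$.

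We use the following consequence of Theorem 1.1 of Tropp (2012)[17]. For independent positive semidefinite $N\times N$ matrices $Y_i$ with $\|Y_i\|\le B$,

$$P\Big(\Big\|\sum_iY_i\Big\|\ge x\Big)\le Ne^{-x/B}\qquad\text{for }x\ge8\Big\|\sum_iEY_i\Big\| .$$

Taking $Y_i=Z_i'Z_i'^T/m$ and $B=K\log n$ shows that each fixed moment of $\|D_l\|$ is bounded by a power of $\log n$.

*Conditional variances.* Write $\sqrt nT_n=\sum_lU_l$, where $U_l$ collects the chains whose largest fold index is $l$. The $U_l$ are martingale differences. Let $F_l$ be the conditional variance of $U_l$ given the earlier folds, so that $\sum_lEF_l=nET_n^2$.

The variable $F_l$ is a finite sum of terms $Q(w_1,w_2,w_3,w_4)$. Here $Q$ is the deterministic four-linear form

$$Q(x_1,x_2,x_3,x_4)=nE\{(x_1^TD_lx_2)(x_3^TD_lx_4)\},\qquad|Q|\le C\prod_i\|x_i\|,$$

and the $w_i$ are the parts of two chains on either side of $D_l$. Any other fold occurs at most once in $(w_1,w_2)$ and at most once in $(w_3,w_4)$.

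Fix such a fold, with matrix $D$, and condition on the rest. The term is then constant, or of the form $w^TDw'$ or $w^TDBDw'$. The norms of $w,w',B$ are bounded by products of constants and norms of the remaining matrices $D_{l'}$. Normalize these three norms to one.

The form $w^TDw'$ has variance $O(1/n)$. The other form equals $m^{-2}\sum_{i,i'}w^T\Xi_iB\Xi_{i'}w'$. Its off-diagonal summands have second moment $O(n)$ by Lemma 1, and different unordered pairs are uncorrelated. They contribute variance $O(1/n)$. Its diagonal summands are independent, and $E\|\Xi_iw\|^4\le C(n\log n)^2$. They contribute variance $O(n^{-1}\log^2n)$.

The Efron–Stein inequality bounds $\operatorname{var}(F_l)$ by the sum, over folds, of the expected conditional variances. By the moment bounds on $\|D_{l'}\|$, this sum is at most $n^{-1}$ times a power of $\log n$. Hence $F_l-EF_l\to0$ in probability.

*Conditional normality.* We have $U_l=\sqrt n\operatorname{tr}(G_lD_l)$, where $G_l$ is a finite sum of matrices $w_2w_1^T$. As in Lemma 1, $E\|w_i\|^2=O(1)$, so $G_l$ has nuclear norm $O_p(1)$.

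Over deterministic $G$ of bounded nuclear norm, the variables $\{\operatorname{tr}(G\Xi_i)\}^2$ are uniformly integrable. This follows from (C2), the singular value decomposition and convexity. Lindeberg's theorem therefore applies along every sequence of such $G$, and hence uniformly. It follows that

$$E(e^{itU_l}\mid\text{earlier folds})-e^{-t^2EF_l/2}\to0$$

in probability and, by boundedness, in $L^1$. Apply this successively for $l=K,\dots,1$. ∎

Let $\nu_k=\beta^T\Sigma^k\beta=\sum_j\eta_j^2\lambda_j^k$, and define $H_j$ from these moments. By (6), $\hat c_k-c_k$ and $\hat\nu_k-\nu_k$ are $O_p(n^{-1/2})$. We have $\det H_j=0$ for $j>q$, while

$$\det H_q=\prod_j\eta_j^2\lambda_j^3\prod_{j<j'}(\lambda_j-\lambda_{j'})^2$$

is bounded away from zero. Hence $P(\hat q=q)\to1$.

The equations $\sum_j\eta_j^2\lambda_j^{i+1}\pi(\lambda_j)=0$, $i=1,\dots,q$, show that the population version of $\hat\pi$ is $\pi$. So $\|\hat\pi-\pi\|=O_p(n^{-1/2})$. Because $\pi(\Sigma)\beta=0$,

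$$\hat\theta(h)-\theta=\bar y-y-\sum_k\hat R_k(\hat c_k-c_k)-a^Th(\Sigma)\{\hat\pi(\Sigma)-\pi(\Sigma)\}^2\beta .\tag{13}$$

The last term is $O_p(1/n)$, and so is the effect of replacing $\hat R_k$ by $R_k$. What remains is a sum of chains with variance $v_n(h)/n$, which is $O(1/n)$ by (6). Lemma 3 completes the proof. ∎

### E | Proof of Proposition 4

*Covariances of chains.* For $\theta_1$, chains involve only the $(e,\xi)$ coordinates. Under normality $m'\hat\Psi_l$ is Wishart, so

$$\operatorname{cov}(u^T\hat\Psi_lv,\,u'^T\hat\Psi_lv')=\{(u^T\Psi u')(v^T\Psi v')+(u^T\Psi v')(v^T\Psi u')\}/m' .$$

Take two chains on the same $j$ folds and apply this identity in each fold. In each of the $2^j$ resulting terms, the two sides of $D_l$ in one chain are joined, through factors $\Psi$, to its two sides in the other. The term equals $m'^{-j}$ times two bounded bilinear forms and one trace for each closed loop. Each trace is $O(n)$.

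A loop alternates between matrices $A_i$ of the two chains, so there are at most $j-1$ loops. Equality requires adjacent folds in one chain to be adjacent in the other. The covariance is therefore $O(n^{-2})$ unless the two orders agree or are reversed.

For a chain $T_n$ of length $j\ge2$ paired with its complex conjugate, exactly one term has $j-1$ loops. Thus, allowing complex coefficients,

$$E|T_n|^2=m'^{-j}(u^*\Psi u)(v^*\Psi v)\prod_{i<j}\operatorname{tr}(A_i\Psi A_i^*\Psi)+O(n^{-2}).$$

For $j=1$, twice the leading term is an upper bound. With $(K)_j=K!/(K-j)!$, we obtain

$$nE|\operatorname{Ave}T_n|^2\le2\,\frac{K^j}{(K)_j}(u^*\Psi u)(v^*\Psi v)\prod_{i<j}\frac{\operatorname{tr}(A_i\Psi A_i^*\Psi)}n+o(1).\tag{14}$$

Put $\zeta_l=s_l-S_l\beta$. It is the $e$-block of $(\hat\Psi_l-\Psi)v_0$, where $v_0=(-\beta^T,1)^T$ and $v_0^T\Psi v_0=\sigma^2$. The factor 2 in (14) can be dropped for a chain made of factors $S_l-\Sigma$ and a final factor $\zeta_l$. For $j=1$ this holds because the $e$-block of $\Psi v_0$ is zero. For $j\ge2$, changing the sign of $\epsilon$ in the final fold changes the sign of the chain but not that of its reversal, so the two are uncorrelated.

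*Construction of $\hat W$.* Let $P$ project onto the $e$ coordinates. The expansion above expresses $W_{kk'}$ as a polynomial, with known bounded coefficients, in quantities

$$x^T\Psi(P\Psi)^jx'\quad\text{and}\quad n^{-1}\operatorname{tr}(P\Psi)^j,\qquad x,x'\in\{(g^T,0)^T,(0^T,1)^T\}.$$

Each quantity contains at most $2J\le K$ factors $\Psi$. Replace them by matrices $\hat\Psi_l$ from distinct folds. By (6), a bilinear form then has $L^2$ error $O(n^{-1/2})$. So does a normalized trace, which is $n^{-1}$ times a sum of $p$ bilinear forms. Substitute these estimates and project onto the positive semidefinite cone. This defines $\hat W$, and $\hat W-W=o_p(1)$.

*Expansion of the error.* Let $G(z)=(zI-\Sigma)^{-1}$. For a polynomial $f$ and a contour enclosing $[1/M,M]$, put

$$f^{[j]}=\frac1{2\pi i}\oint f(z)\,G(z)(S_{l_1}-\Sigma)G(z)\cdots(S_{l_j}-\Sigma)G(z)\,dz .$$

For $f(x)=x^k$, this is the sum of all products obtained from $\Sigma^k$ by replacing $j$ factors, in order, with the displayed errors. Now take $f(x)=\{1-R(x)\}/x$. Substituting $s_l=S_l\beta+\zeta_l$ gives

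$$-\sum_kR_k(\hat c_k-c_k)=\sum_{j=0}^{J-1}\operatorname{Ave}\,g^Tf^{[j]}\zeta_{l_{j+1}}-\sum_{j=1}^J\operatorname{Ave}\,g^TR^{[j]}\beta .\tag{15}$$

Complete the $\Gamma_j$ to an orthonormal eigenbasis of $\Sigma$ by vectors $o_i$ with eigenvalues $\omega_i$. Since $R$ has a double root at each $\lambda_j$, the chains of length one in (15) sum to

$$g^Tf(\Sigma)\bar\zeta-\sum_{i,j}(g^To_i)\,\eta_j\,\frac{R(\omega_i)}{\omega_i-\lambda_j}\,o_i^T(\bar S-\Sigma)\Gamma_j .$$

Here bars denote means over folds, and ratios are read as polynomials. Define

$$N(\omega)=\omega\sum_j\eta_j^2\lambda_j\Big\{\frac{\pi(\omega)}{\omega-\lambda_j}\Big\}^2,\qquad\ell(\omega,x)=\frac{\sigma^2\{1-\pi(\omega)^2x\}^2}\omega+\pi(\omega)^2N(\omega)x^2 .$$

By the Wishart identity, the chains of length one contribute to $v_n(h)$ the amount

$$\frac m{m'}\Big[\sigma^2\sum_j\frac{(g^T\Gamma_j)^2}{\lambda_j}+\sum_i(g^To_i)^2\ell\{\omega_i,h(\omega_i)\}\Big].\tag{16}$$

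By (C3), $N$ is bounded away from zero on $[1/M,M]$. The quadratic $\ell(\omega,\cdot)$ is minimized at $h^*(\omega)$, where

$$h^*(\omega)=\frac{\sigma^2}{\sigma^2\pi(\omega)^2+\omega N(\omega)},\qquad\ell\{\omega,h^*(\omega)\}=N(\omega)h^*(\omega).\tag{17}$$

*Part (a).* Chains of different lengths are uncorrelated. Thus (16) and (17) bound $v_n(h)$ away from zero, uniformly in $h$. The sequence $h_n^\circ$ is bounded, since $\alpha\|h_n^\circ\|^2\le v_n(1)+\alpha$.

The two penalized criteria are uniformly strongly convex quadratics whose coefficients differ by $o_p(1)$. Hence $\hat h-h_n^\circ=o_p(1)$ and $\hat v(\hat h)-v_n(h_n^\circ)=o_p(1)$. By (13), $\hat\theta(\hat h)-\hat\theta(h_n^\circ)=o_p(n^{-1/2})$. Proposition 3 now gives (a).

For (b) and (c), note that $v_n(h_n^\circ)\le v_n(h)+\alpha\|h\|^2$. It suffices to find $h$ with bounded coefficients that satisfies the stated bound with $\varepsilon/2$, and then to take $\alpha$ small.

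*Part (b).* Choose $t\in(0,1/M)$ and $\phi_1$ with $\phi(1-Mt)^{-2}<\phi_1<1$. Use the contour $|z-M|=M-t$, which encloses $[1/M,M]$ and excludes zero. On it, $|z-\lambda|\ge\lambda-t\ge\lambda(1-Mt)$ for $\lambda\in[1/M,M]$. For large $n$, therefore,

$$n^{-1}\operatorname{tr}\{G(z)\Sigma G(z)^*\Sigma\}\le\phi_1 .$$

Take $h(x)=(1-x/M)^T$. On the contour, $|R(z)|\le C(1-t/M)^T$ with $C$ independent of $T$. Given $T$ and $\varepsilon_1\in(0,1)$, choose $K$ so large that $K^j/(K)_j\le1+\varepsilon_1$ for all $j\le J$.

In (15), split $f(z)=1/z-R(z)/z$. For the part with $1/z$, the integrand is $O(|z|^{-2})$ at infinity, and its only pole outside the contour is zero. This part equals

$$\sum_{j=0}^{J-1}(-1)^j\operatorname{Ave}\,g^T\Sigma^{-1}(S_{l_1}-\Sigma)\Sigma^{-1}\cdots(S_{l_j}-\Sigma)\Sigma^{-1}\zeta_{l_{j+1}} .$$

Its summands are uncorrelated. By (14) without the factor 2, $n$ times its variance is at most

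$$(1+\varepsilon_1)\,\sigma^2g^T\Sigma^{-1}g/(1-\phi)+o(1).$$

Every remaining term is a contour integral of $R(z)$ or $R(z)/z$ times an averaged chain with $A_i=G(z)$. By (14) and Minkowski's inequality, $\sqrt n$ times their sum has $L^2$ norm at most

$$C(1-t/M)^T\sum_{j\ge0}\phi_1^{j/2}+o(1),$$

where $C$ does not depend on $T$ or $K$. Taking $\varepsilon_1$ small and $T$ large proves (b).

*Part (c).* By (6), chains of length at least two contribute $o(1)$ to $v_n(h)$. Since $r=1$, the $\Gamma_j$ span the envelope. In the eigenbasis above, the second term of (2) is diagonal. Its entry for the eigenvalue $\omega$ is

$$\eta^T\Big[\frac\omega{\sigma^2}\eta\eta^T+\operatorname{diag}\Big\{\frac{(\omega-\lambda_j)^2}{\omega\lambda_j}\Big\}\Big]^{-1}\eta=N(\omega)h^*(\omega).$$

This follows from the Sherman–Morrison formula when $\omega$ differs from every $\lambda_j$. It extends to $\omega=\lambda_j$ by continuity, because the matrix remains positive definite there. Hence the bracket in (16), evaluated at $h^*$, equals $g^TV_1g$.

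Extend $h^*$ linearly to $[0,1/M]$ with $h^*(0)=1$. The extended functions are bounded and Lipschitz, uniformly in $n$. Their Bernstein polynomials of degree $T$ on $[0,M]$ equal one at zero and have bounded coefficients for fixed $T$. They approximate $h^*$ uniformly in $\omega$ and $n$ as $T\to\infty$. Taking $T$ large in (16) proves (c). ∎
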